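# A SHORT PROOF OF STATIONARY POINT CONVERGENCE OF PPO-CLIP

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Jin, Li and Wang (2024) showed that PPO-Clip approaches stationarity almost surely, up to an estimation bias, when rewards are bounded and action probabilities are smooth. The score function may be unbounded, and each batch is reused for several updates. We give a short, self-contained proof of their theorem. It rests on one observation: the clipped gradient of a single sample satisfies a Hölder bound of exponent 1/2 at the old parameter. With this exponent, clipping and batch reuse are controlled together by a second moment that on-policy sampling bounds automatically. The proof improves the constant in the theorem by at least the square root of the number of actions. It also gives last-iterate convergence and the convergence rate.

## 1 INTRODUCTION

Proximal policy optimization (PPO) is a standard method in reinforcement learning (Schulman et al., 2017). Its PPO-Clip variant draws a batch from the current policy and then takes several gradient steps on a clipped surrogate built from that batch.

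Jin et al. (2024) analyzed this process without assuming a bounded score function. Their main theorem bounds the lower limit of the squared gradient norm by a multiple of the estimation bias. They also obtain last-iterate convergence in the unbiased case, and a rate. Their proof encloses the clipping event in an auxiliary event about rare actions and estimates two error terms separately. It then expands the objective using the gradient from the preceding round.

Other analyses require more structure. Huang et al. (2024) prove global optimality for a variant based on mirror descent, and Liu et al. (2025) treat deterministic updates with regularization. Döring et al. (2026) cover reshuffled minibatches, and Su et al. (2026) cover learned critics. These last two works assume a bounded score, so they do not imply the theorem of Jin et al. We know of no other proof under its hypotheses.

The difficulty is that a rare action in the batch both moves the parameter far and makes the surrogate sensitive to that movement. Let $u$ be the natural bound on the score, of order $\pi^{-1/2}$, and let $\epsilon$ be the learning rate. The movement is of order $\epsilon u$ and the sensitivity is of order $u^2$. A Lipschitz estimate therefore costs $\epsilon u^3$, while only the second moment of $u$ is uniformly bounded. The error is also at most of order $u$, however, and the geometric mean of these two bounds is $\sqrt{\epsilon}\,u^2$. This suffices, because the bias enters the ascent inequality through its square.

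In this work, that estimate replaces the auxiliary events, the separate error terms and the comparison between consecutive rounds. We never estimate the probability of clipping. The only non-elementary tool is the convergence of $L^2$-bounded martingales, which is needed only for the last iterate.

## 2 PRELIMINARIES

### 2.1 MARKOV DECISION PROCESS

Let $(\mathcal S,\mathcal A,P,r,\gamma)$ be a Markov decision process with finite $\mathcal S$ and $\mathcal A$, discount $\gamma\in(0,1)$ and initial state $s_0$. For a policy $\pi_\theta$ with $\theta\in\mathbb R^d$, write $V_\theta$, $Q_\theta$ and $A_\theta=Q_\theta-V_\theta$ for its value, action value and advantage functions. The objective is $V(\theta):=V_\theta(s_0)$. The discounted occupancy distribution is

$$\mu_\theta(s,a):=(1-\gamma)\sum_{h\ge0}\gamma^h\,\mathbb P_{\pi_\theta}(s_h=s)\,\pi_\theta(a|s).$$

### 2.2 POLICY GRADIENT

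The policy gradient formula (Williams, 1992; Sutton et al., 1999) reads

$$(1-\gamma)\nabla V(\theta)=\sum_{s,a}\mu_\theta(s,a)A_\theta(s,a)\frac{\nabla\pi_\theta(a|s)}{\pi_\theta(a|s)}.\tag{1}$$

Lemma A.2 includes a proof. An action of probability zero has $\nabla\pi_\theta(a|s)=0$ and is never sampled, so we omit it from such sums.

Unbounded scores have been studied for ordinary policy gradient by Bedi et al. (2021) and Zhang et al. (2022), who assume Hölder and moment conditions on the score. Here, bounds of both kinds follow from the smoothness of the probabilities.

### 2.3 PROXIMAL POLICY OPTIMIZATION WITH CLIPPED SURROGATE OBJECTIVE

Fix $\delta\in(0,1)$. Let $\rho$ be the ratio of the new to the old action probability, and let $\operatorname{clip}$ be the projection onto $[1-\delta,1+\delta]$. Jin et al. state their algorithm with the surrogate $\min\{\rho,\operatorname{clip}(\rho)\}\tilde A$, where $\tilde A$ estimates the advantage. Their appendix works with $\operatorname{clip}(\rho)\tilde A$. Both have slope $\chi(\rho)\tilde A$, where

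$$0\le\chi\le1,\qquad \chi(\rho)=1\ \text{ if }|\rho-1|<\delta,\qquad \chi(\rho)=0\ \text{ if }\rho>1+\delta.\tag{2}$$

We use only (2). This covers both surrogates, with any value of $\chi$ in $[0,1]$ at the kinks.

## 3 SETTING AND RESULTS

This section proves the almost sure statements (Theorems 3.1 and 3.2) and the rate (Theorem 3.3). Assumptions and theorems are numbered as in Jin et al. (2024).

### 3.1 FORMULATION

Round $n$ starts at $\theta_n=\theta_{n,1}$, with policy $\pi_n:=\pi_{\theta_n}$. Let $\mathcal F_n$ be the history up to that point, and put $\mathbb E_n:=\mathbb E(\cdot\mid\mathcal F_n)$. Running $\pi_n$ produces a finite or countable batch of pairs $(s_i,a_i)$ with advantage estimates $\tilde A_i$. The batch average is $\tilde{\mathbb E}_n f:=\sum_iw_if_i$, where $w_i\ge0$ and $\sum_iw_i\le1$. Examples are uniform weights and the weights $(1-\gamma)\gamma^i$ along a trajectory. Appendix A.3 treats other normalizations.

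Suppressing the argument $(s,a)$, define

$$\psi_n(\theta):=\chi\!\left(\frac{\pi_\theta(a|s)}{\pi_n(a|s)}\right)\frac{\nabla\pi_\theta(a|s)}{\pi_n(a|s)}.$$

**PPO-Clip:**

$$\theta_{n,k+1}=\theta_{n,k}+\epsilon_{n,k}\,\tilde{\mathbb E}_n\big(\psi_n(\theta_{n,k})\tilde A\big)\quad(1\le k<T),\qquad\theta_{n+1}=\theta_{n,T}.\tag{3}$$

The learning rates are positive and deterministic. We write $\epsilon_n:=\sum_{k<T}\epsilon_{n,k}$ and $\Delta_n:=\theta_{n+1}-\theta_n$.

As in Jin et al., sampling is on-policy: given $\mathcal F_n$, $w_i$ and $s_i$, the action $a_i$ has law $\pi_n(\cdot|s_i)$. Averaging over $a_i$ gives

$$\mathbb E_n\tilde{\mathbb E}_n\big(1/\pi_n(a|s)\big)\le|\mathcal A|.\tag{4}$$

This is all we use about how the samples are drawn, and the exact expectation under $\mu_{\theta_n}$ satisfies it too. Example A.1 shows that the theorem fails for arbitrary off-policy averages.

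The estimation bias is measured by numbers $\phi_n$ such that

$$\sum_{s,a}|e_n(s,a)|\le\phi_n,\qquad e_n(s,a):=\mathbb E_n\tilde{\mathbb E}_n\big(\mathbf 1_{(s,a)}\tilde A\big)-\mu_{\theta_n}(s,a)A_{\theta_n}(s,a).\tag{5}$$

The sum is the operator norm in Equation (3) of Jin et al., taken after averaging over the batch. This is the sense in which unbiased Monte-Carlo estimates have $\phi_n=0$. If their bound is instead required for every realized batch, it implies (5) by Jensen's inequality. Both readings are therefore covered.

### 3.2 ASSUMPTIONS

**Assumption 3.1.** *For some $L>0$ and all $s,a$, the map $\theta\mapsto\nabla\pi_\theta(a|s)$ is $L$-Lipschitz.*

**Assumption 3.2.** *The rewards satisfy $|r(s,a)|\le\hat r$.*

Put $R:=2\hat r/(1-\gamma)$, so that $|V_\theta|,|Q_\theta|\le R/2$ and $|A_\theta|\le R$. As in Jin et al., the estimates are truncated so that $|\tilde A|\le R$.

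**Assumption 3.3.** *$\sum_n\epsilon_n=\infty$ and $\sum_{n,k}\epsilon_{n,k}^2<\infty$.*

**Assumption 3.4.** *$\sum_n\epsilon_n=\infty$ and $\epsilon_n\to0$.*

### 3.3 RESULTS

All three theorems follow from one ascent inequality. Set

$$K:=\frac{8RL|\mathcal A|}{(1-\gamma)^2}.$$

**Lemma 3.1.** *Under Assumptions 3.1 and 3.2, there is a constant $C$, depending only on $L,R,|\mathcal A|,\gamma,\delta$, such that $\mathbb E_n\|\Delta_n\|^2\le C\epsilon_n^2$ and*

$$\epsilon_n\Big(\|\nabla V(\theta_n)\|^2-K\phi_n-C\epsilon_n\Big)\le\frac2{1-\gamma}\,\mathbb E_n\big(V(\theta_{n+1})-V(\theta_n)\big).\tag{6}$$

*Proof.* We use two standard facts, proved in Appendix A.1: $\|\nabla\pi_\theta\|^2\le2L\pi_\theta$, and $\nabla V$ is Lipschitz. Constants in $O(\cdot)$ depend only on the five parameters above. Put

$$u:=\sqrt{2L/\pi_n(a|s)},\qquad U:=(\tilde{\mathbb E}_nu^2)^{1/2}.$$

By (4), $\mathbb E_nU^2\le2L|\mathcal A|$. By Hölder's inequality, $\tilde{\mathbb E}_nu^p\le U^p$ for $0<p\le2$.

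**Step 1: One sample.** Fix $\theta$, and let $\rho:=\pi_\theta(a|s)/\pi_n(a|s)$ and $t:=u\|\theta-\theta_n\|$. The first standard fact gives $\|\psi_n(\theta)\|\le\chi(\rho)\sqrt\rho\,u$. Hence $\|\psi_n(\theta_n)\|\le u$ and $\|\psi_n(\theta)\|\le2u$. We claim that

$$\|\psi_n(\theta)-\psi_n(\theta_n)\|\le3u\sqrt{2t/\delta}=O\big(u^{3/2}\|\theta-\theta_n\|^{1/2}\big).\tag{7}$$

For $t\ge\delta/2$, this follows from the triangle inequality. For $t<\delta/2$, Taylor's formula gives $|\rho-1|\le t+t^2/4<\delta$, so $\chi(\rho)=1$. The left side of (7) is then at most $L\|\theta-\theta_n\|/\pi_n(a|s)=ut/2\le u\sqrt t$.

**Step 2: One batch.** Since $\|\psi_n\|\le2u$, the update (3) gives

$$\|\theta_{n,k}-\theta_n\|\le2R\epsilon_nU\qquad(1\le k\le T).\tag{8}$$

Taking $k=T$ proves the bound on $\mathbb E_n\|\Delta_n\|^2$. Let $g_n:=\tilde{\mathbb E}_n(\psi_n(\theta_n)\tilde A)$ be the ordinary policy gradient estimate. Inequality (7) holds for every $\theta$, so it applies to the inner iterates even though they depend on the batch. Together with (8), it yields

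$$\|\Delta_n/\epsilon_n-g_n\|=O\big(U^{3/2}(\epsilon_nU)^{1/2}\big)=O\big(\sqrt{\epsilon_n}\,U^2\big).\tag{9}$$

The conditional mean of the right side is $O(\sqrt{\epsilon_n})$.

**Step 3: Ascent.** By (1), $\mathbb E_ng_n-(1-\gamma)\nabla V(\theta_n)=\sum_{s,a}e_n\psi_n(\theta_n)$. The definition of $e_n$ gives

$$\sum_{s,a}|e_n|u^2\le R\,\mathbb E_nU^2+R\sum_{s,a}\mu_{\theta_n}u^2\le4RL|\mathcal A|.$$

By Cauchy–Schwarz and (5),

$$\|\mathbb E_ng_n-(1-\gamma)\nabla V(\theta_n)\|^2\le\Big(\sum_{s,a}|e_n|\Big)\Big(\sum_{s,a}|e_n|u^2\Big)\le4RL|\mathcal A|\,\phi_n.\tag{10}$$

Put $v:=\nabla V(\theta_n)$ and define $b$ by $\mathbb E_n\Delta_n=(1-\gamma)\epsilon_n(v+b)$. From (9), (10) and $\|x+y\|^2\le2\|x\|^2+2\|y\|^2$, we get $\|b\|^2\le K\phi_n+O(\epsilon_n)$. Since $\nabla V$ is Lipschitz and $2\langle v,v+b\rangle\ge\|v\|^2-\|b\|^2$,

$$\mathbb E_n\big(V(\theta_{n+1})-V(\theta_n)\big)\ge\langle v,\mathbb E_n\Delta_n\rangle-O(\mathbb E_n\|\Delta_n\|^2)\ge\frac{1-\gamma}2\,\epsilon_n\big(\|v\|^2-\|b\|^2\big)-O(\epsilon_n^2).$$

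This proves (6). $\square$

Comparing the inner updates with $g_n$ is an idea used by both Jin et al. (2024) and Döring et al. (2026). The latter also obtain reuse errors with fractional powers of the learning rate, for bounded scores. The last display is the usual inequality for biased stochastic gradients (see Ajalloeian & Stich, 2020). Our simplification lies in (7), (9) and (10).

We now prove the main theorem. Its stopping argument is a compressed form of the one in Jin et al.

**Theorem 3.1.** *Under Assumptions 3.1, 3.2 and 3.4, the iterates (3) satisfy*

$$\liminf_{n\to\infty}\|\nabla V(\theta_n)\|^2\le K\limsup_{n\to\infty}\phi_n\quad\text{almost surely.}$$

*Proof.* Let $Z_n:=\|\nabla V(\theta_n)\|^2-K\phi_n-C\epsilon_n$. Fix $N\ge1$ and a rational $\eta>0$, and let $\tau:=\inf\{n\ge N:Z_n\le\eta\}$. Multiply (6) by the $\mathcal F_n$-measurable indicator of $\{\tau>n\}$, take expectations, and sum over $N\le n\le m$. This gives

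$$\eta\,\mathbb P(\tau=\infty)\sum_{n=N}^m\epsilon_n\le\frac2{1-\gamma}\,\mathbb E\big(V(\theta_{\tau\wedge(m+1)})-V(\theta_N)\big)\le\frac{2R}{1-\gamma}.$$

Letting $m\to\infty$ shows that $\tau<\infty$ almost surely. Since $N$ and $\eta$ range over countable sets, $\liminf Z_n\le0$ almost surely. The claim follows because $\epsilon_n\to0$. $\square$

Jin et al. state this theorem with $8\mathcal L\sqrt{|\mathcal A|}$ in place of $K$, where

$$\mathcal L=\frac{|\mathcal A|RL}{(1-\gamma)^2}+\frac{(1+\gamma)|\mathcal A|R\sqrt{2L}}{(1-\gamma)^3}.$$

Since $K\le8\mathcal L$, their statement follows, and the factor $\sqrt{|\mathcal A|}$ is not needed.

With square-summable learning rates and a bias that decays fast enough, the whole gradient sequence converges.

**Theorem 3.2.** *Suppose Assumptions 3.1, 3.2 and 3.3 hold and $\sum_n\epsilon_n\phi_n<\infty$. Then $\|\nabla V(\theta_n)\|\to0$ almost surely, and $\mathbb E\|\nabla V(\theta_n)\|^2\to0$.*

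This includes the case treated by Jin et al., in which $\phi_n=0$ for all large $n$. The proof is in Appendix A.2. We turn to the rate, which follows by telescoping as in Ghadimi & Lan (2013).

**Theorem 3.3.** *Under Assumptions 3.1 and 3.2, for every $n$,*

$$\min_{j\le n}\mathbb E\|\nabla V(\theta_j)\|^2\le\frac{\sum_{j\le n}\epsilon_j\,\mathbb E\|\nabla V(\theta_j)\|^2}{\sum_{j\le n}\epsilon_j}\le\frac{\frac{2R}{1-\gamma}+C\sum_{j\le n}\epsilon_j^2+K\sum_{j\le n}\epsilon_j\phi_j}{\sum_{j\le n}\epsilon_j}.\tag{11}$$

*Proof.* Take expectations in (6), sum, and use $|V|\le R/2$. $\square$

Jin et al. write the rate as

$$O\Big(\sum_{j\le n}\epsilon_j^2\Big/\sum_{j\le n}\epsilon_j\Big)+O(\bar\phi),\qquad\bar\phi:=\limsup_n\phi_n.\tag{12}$$

If $\bar\phi>0$, or if $\phi_n$ is eventually zero, then $\phi_j\le2\bar\phi$ for all but finitely many $j$. The exceptional terms and the constant $2R/(1-\gamma)$ are absorbed by $\sum_{j\le n}\epsilon_j^2\ge\epsilon_1^2$, so (11) gives (12). In the remaining case, $\phi_n$ tends to zero without eventually vanishing. There (12), read literally, can be false (Example A.2), and the averaged bias in (11) takes its place.

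## 4 CONCLUSION AND FUTURE WORKS

Stationary point convergence of PPO-Clip reduces to the pointwise bound (7). Through it, a whole round of clipped updates becomes one policy gradient step with additional squared bias $O(\epsilon_n)$. The constants $K$ and $C$ do not depend on the number of inner steps, the batch size or the number of states.

Like the theorem of Jin et al., our results concern the surrogates of Section 2.3. The objective of Schulman et al. (2017) places the advantage inside the minimum, so it leaves large ratios unclipped when the advantage is negative. That case violates (2). It would be interesting to know whether the rate (11) persists there without a bounded score.

## A APPENDIX

### A.1 AUXILIARY LEMMAS

Both lemmas are standard. The first is the self-bounding property of nonnegative smooth functions (see Srebro et al., 2010), which Jin et al. also apply to the policy.

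**Lemma A.1.** *Under Assumption 3.1, $\|\nabla\pi_\theta(a|s)\|^2\le2L\pi_\theta(a|s)$.*

*Proof.* For $f(\theta):=\pi_\theta(a|s)$, smoothness gives $0\le f(\theta-\nabla f(\theta)/L)\le f(\theta)-\|\nabla f(\theta)\|^2/(2L)$. $\square$

**Lemma A.2.** *Under Assumptions 3.1 and 3.2, formula (1) holds, and $\nabla V$ is bounded and Lipschitz with constants depending only on $L,R,|\mathcal A|,\gamma$.*

*Proof.* The Bellman equation is an invertible linear system with coefficients that are $C^1$ in $\theta$, so $V_\theta$ is $C^1$. Differentiating it gives

$$\nabla V_\theta(s)=\sum_aQ_\theta(s,a)\nabla\pi_\theta(a|s)+\gamma\sum_{a,s'}\pi_\theta(a|s)P(s'|s,a)\nabla V_\theta(s').\tag{13}$$

Iterating (13) and using $\sum_a\nabla\pi_\theta(a|s)=0$ proves (1).

By Lemma A.1, $\sum_a\|\nabla\pi_\theta(a|s)\|\le B:=|\mathcal A|\sqrt{2L}$. So (13) gives $\|\nabla V_\theta(s)\|\le G:=BR/(1-\gamma)$. Thus $Q_\theta(s,a)$ is $G$-Lipschitz in $\theta$, and $\pi_\theta(\cdot|s)$ is $B$-Lipschitz into $\ell^1$. Put $D:=\max_s\|\nabla V_\theta(s)-\nabla V_{\theta'}(s)\|$. Subtracting (13) at $\theta'$ from (13) at $\theta$ gives

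$$D\le(|\mathcal A|LR+2BG)\|\theta-\theta'\|+\gamma D.$$

Rearranging proves the Lipschitz bound. $\square$

### A.2 PROOF OF THEOREM 3.2

This is a short form of the classical excursion argument (Bertsekas & Tsitsiklis, 2000; see also Orabona, 2020).

*Proof.* We have $\sum_n\epsilon_n^2\le T\sum_{n,k}\epsilon_{n,k}^2<\infty$. By (11), $\sum_n\epsilon_n\|\nabla V(\theta_n)\|^2$ has finite mean. By Lemma 3.1, the martingale $M_n:=\sum_{j<n}(\Delta_j-\mathbb E_j\Delta_j)$ is bounded in $L^2$. Hence both the series and the martingale converge almost surely. Fix an outcome where they do, and fix $\eta>0$.

Let $m=m(n)$ be the first index $m\ge n$ with $\|\nabla V(\theta_m)\|\le\eta$. It exists because $\sum_j\epsilon_j=\infty$. Since $\|\mathbb E_j\Delta_j\|\le\sqrt C\,\epsilon_j$, and $\|\nabla V(\theta_j)\|>\eta$ for $n\le j<m$,

$$\|\theta_m-\theta_n\|\le\|M_m-M_n\|+\frac{\sqrt C}{\eta^2}\sum_{j\ge n}\epsilon_j\|\nabla V(\theta_j)\|^2\longrightarrow0\qquad(n\to\infty).$$

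As $\nabla V$ is Lipschitz, $\limsup_n\|\nabla V(\theta_n)\|\le\eta$. Letting $\eta\downarrow0$ proves almost sure convergence. Convergence in mean square follows because $\nabla V$ is bounded. $\square$

### A.3 REMARKS ON THE FORMULATION

The proofs above do not depend on this subsection.

**Other normalizations.** Suppose the occupancy measure and the weights are scaled to mass $1/(1-\gamma)$. Moving this factor into the learning rates recovers our setting and only decreases $\phi_n$.

The total weight $W$ may also be random and unbounded. Hölder's inequality then adds a factor $\sqrt W$ to (8) and (9). The proof goes through with the same $K$, provided (4) holds and $\mathbb E_n(WU^2)$ is uniformly bounded. This covers a rollout of independent geometric length with mean $1/(1-\gamma)$ and weights $1-\gamma$, for which $\mathbb EW=1$ and $\mathbb EW^2\le2$.

If (4) holds only with $\kappa|\mathcal A|$ on the right, then $K$ is multiplied by $(1+\kappa)/2$ and $C$ also depends on $\kappa$.

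**Example A.1 (on-policy sampling cannot be dropped).** Take one state and three actions with rewards $1,0,0$. Let $\pi_\theta(1)=(1+\sin\theta)/4$ and $\pi_\theta(2)=\sin^2\theta/4$, and start at $\theta_1\in(0,\pi/2)$. Let $\tilde{\mathbb E}_n$ be the uniform average over the actions, and put

$$\tilde A(a)=3\pi_{\theta_1}(a)A_{\theta_1}(a)-\tfrac38\sin\theta_1\,\mathbf 1_{\{a=2\}}.$$

Then $|\tilde A|\le9/8<R$, and the bias is $\phi_n=\frac18\sin\theta_1$. The update direction is $\frac14\cos\theta_1-\frac18\sin\theta_1\cdot2\cot\theta_1=0$, so the iterates never move. As $\theta_1\downarrow0$, the bias tends to zero while $|\nabla V(\theta_1)|\to1/(4(1-\gamma))$. Thus the bias bound alone does not imply Theorem 3.1 with any constant.

**Example A.2 (the form (12) can fail for slowly vanishing bias).** Take one state and two actions with rewards $1,0$, and let $\pi_\theta(1)=p(\theta):=1/(1+e^{-\theta})$. Use $T=2$, $\epsilon_n=1/n$, the exact expectation, and $\tilde A=\lambda_nA_{\theta_n}$ with $\lambda_n\in\{0,1\}$. Then

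$$\theta_{n+1}=\theta_n+\epsilon_n\lambda_np'(\theta_n),\qquad\nabla V=\frac{p'}{1-\gamma},$$

and (5) holds with $\phi_n=2p'(\theta_n)$.

Alternate two phases. Keep $\lambda_n=0$ until $\sum\epsilon_np'(\theta_n)^2$ has grown by at least $1$. Then keep $\lambda_n=1$ until $\sum\epsilon_n$ has grown by at least $1$. Since $\sum\epsilon_n\lambda_n=\infty$ and $p'$ is positive and continuous, $\theta_n\to\infty$, and so $\bar\phi=0$. Yet $\sum\epsilon_n|\nabla V(\theta_n)|^2=\infty$, whereas (12), applied to the weighted average, would make this sum finite.
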